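\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ps}{p^{\circ}}
\newcommand{\pt}{p^{\ast}}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\bar{b}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Exact Minimax Rates for Moment Estimation\\ Under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, a function is observed at points drawn from a source distribution, while its moments are wanted under a target distribution. For a function in $\W^{s,p}$, a source density between $\bl$ and $\bu$, and a likelihood ratio at most $B$, Zhang, Liu, Wang and Teng (2025) gave the rate $B\bu\,n^{\max\{-q(s/d-1/p)-1,\,-1/2-s/d\}}$ for the $q$-th moment, up to logarithms and in a restricted range of $(s,p,q)$. We determine the minimax risk on the Sobolev unit ball up to constants that are independent of $n$, $B$, $\bl$ and $\bu$. The result covers all $1<p\le\infty$, all integers $s\ge1$, every moment that is finite on the ball, and every sample size. The product $B\bu$ turns out not to be the price of the shift. For example, if $p\ge2$, $s>d/p$ and $1/\bl\le B\le n$, the correct factor is $B^{1/2+1/p}\,\bl^{\,1/p-s/d}$. Logarithms occur only at $s=d/p$, where we find their exact powers. We also obtain the minimax rate for likelihood ratios with polynomial tails.
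\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Covariate shift} is the situation in which labels are collected in one population and conclusions are needed in another, with the same relation between covariates and response in both. Often the conclusion is a single number, such as the mean or second moment of the response in the second population. A standard method fits the response function on part of the data and corrects the resulting plug-in value with reweighted residuals from the rest.

\citet{zhang} analyzed this method in the following model. One observes $f(x_1),\dots,f(x_n)$ at independent points with density $\ps$ on the unit cube of $\mathbb R^d$, and estimates $I_f^q=\int f^q\pt$. The function lies in the Sobolev space $\W^{s,p}$. The densities are known, with $\bl\le\ps\le\bu$ and $\pt\le B\ps$. Their main result (Theorems 1 and 2 there) gives, up to logarithms, the rate
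\begin{equation}\label{eq:old}
B\,\bu\,\delta_n,\qquad \delta_n:=n^{\max\{-q(\frac sd-\frac1p)-1,\;-\frac12-\frac sd\}}.
\end{equation}
It assumes $p\ge2$ and $q\le p\le2q$. The upper bound also assumes $\frac sd>\frac1p-\frac1{2q}$, and it uses a regression oracle whose dependence on $\bl>0$ is not tracked.

The power $\delta_n$ is already the rate without shift \citep{blanchet}, so what (\ref{eq:old}) says about the shift is contained in the factor $B\bu$. However, the class in \citet{zhang} has no stated bound on the Sobolev norm, and their lower bound multiplies its test functions by $\bu^{1/q}$ or $(B\bu)^{1/q}$. Multiplying the radius of the class by $R$ multiplies the risk by $R^q$, with or without shift. This leaves the following question.

\textit{On a fixed Sobolev ball, what is the exact cost of the shift and of an uneven source distribution?}

We answer it as follows. Write $\sigma=s/d$ and $\gamma=\sigma-1/p$.

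\underline{Contribution I}: \textbf{The exact order of the risk in $(n,B,\bl,\bu)$.} Theorems \ref{thm:lower} and \ref{thm:upper} give matching bounds with constants depending only on $(d,s,p,q)$. Two of the regimes are
\begin{align}
&B^{\frac12+\frac1p}\;\bl^{-\gamma}\;n^{-\frac12-\sigma}
&&\text{if } s>d/p,\ p\ge2,\ 1/\bl\le B\le n,\label{eq:head1}\\
&\bu^{-q\gamma}\Big(B\,n^{-1-q\gamma}+B^{\frac12+\sigma-q\gamma}\,n^{-\frac12-\sigma}\Big)
&&\text{if } s<d/p,\ B\le n.\label{eq:head2}
\end{align}
Thus $\bu$ is irrelevant when $s>d/p$, and $\bl$ is irrelevant when $s<d/p$. At $s=d/p$ both enter through logarithms. Corollary \ref{cor:table} lists all regimes.

\underline{Contribution II}: \textbf{An optimal two-stage estimator with no oracle and no logarithmic loss.} The upper bound holds for all $1<p\le\infty$ and all positive integers $s,q$ with $\W^{s,p}\subset L^q$. It allows $\bl=0$ and $B>n$. The main difficulty is that the source may be concentrated near a set on which local polynomial fitting is unstable. Our first stage avoids this through a sequence of penalized fits, whose total prediction error is controlled for every arrangement of the points.

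\underline{Contribution III}: \textbf{The minimax rate for unbounded likelihood ratios.} Suppose the ratio exceeds $t$ with target probability at most $t^{-\alpha}$, and let $\vartheta=\alpha/(1+\alpha)$. For $s>d/p$ the rate is $n^{-\min\{\vartheta+\gamma,\,1/2+\sigma\}}$, with a logarithmic gap only when the two exponents coincide (Theorem \ref{thm:tail}). For $p\ge2$ this is polynomially faster than the bound $\delta_n^{\vartheta}$ of \citet[Theorem 3]{zhang}.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the model. Section \ref{sec:main} states the two bounds, and Section \ref{sec:tail} treats unbounded ratios. Section \ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Related Work}\label{sec:related}

\textbf{Covariate shift.} The closest work is \citet{zhang}, from which we take the model and the reweighted calibration step. Minimax rates for noisy regression under shift are given by \citet{ma} and \citet{zamo}, among others. \citet{holzmann} and \citet{viel} estimate target expectations by matching, and the latter allows densities that approach zero. These two papers allow noisy responses and unknown densities, and aim at the rate $n^{-1/2}$. With exact function values and known densities, faster rates are possible.

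\textbf{Integration from random points.} Optimal randomized integration rates, and lower bounds based on unobserved bumps, go back to \citet{bakhvalov}. \citet{kns} showed that uniform independent points attain these rates when $s>d/p$. They note that their results persist under a lower bound on the sampling measure. Our pilot estimator is a dyadic version of their algorithm. \citet{blanchet} found the rate $\delta_n$ for moments under uniform sampling, for $p>2$ and $q<p<2q$. We use their truncation of large values and their splitting of $f^q-\hat f^q$ into a linear and a higher-order term.

\textbf{Sequential prediction.} Charging each prediction error to the growth in energy of an interpolant is an idea of \citet{kimber}, who used it in one dimension. \citet{vovk} exploited uniform convexity of Sobolev-type spaces in online regression. Passing from sequential errors to risk bounds is standard \citep{cesa}. In one boundary case we use bases of maximal volume, the barycentric spanners of \citet{awerbuch}.

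\section{Notation and Setup}\label{sec:setup}

\textbf{Notation.} Let $\Omega=[0,1)^d$. We write $|A|$ for Lebesgue measure, $\|\cdot\|_u$ for the norm of $L^u(\Omega)$, and $a\vee b=\max\{a,b\}$. Fix positive integers $s,q$ and $1<p\le\infty$, and put
\[
\F=\Big\{f:\ \|f\|_{\W^{s,p}}:=\sum_{|\mu|\le s}\|D^\mu f\|_p\le1\Big\},\qquad \sigma=\frac sd,\qquad\gamma=\sigma-\frac1p .
\]
We always assume $q\gamma\ge-1$, which is equivalent to $\W^{s,p}\subset L^q$. If $\gamma>0$ we use the continuous representative of $f$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(d,s,p,q)$. These symbols hide no logarithms.

\textbf{Problem Setup.} The sample is $\S=\{(x_i,y_i)\}_{i=1}^n$, where the $x_i$ are independent with law $\P^\circ$ and density $\ps$, and $y_i=f(x_i)$. The target $\P^\ast$ has density $\pt$. We write $w=\pt/\ps$, with $0/0=0$, and $\|\cdot\|_{\ast,u}$ for the norm of $L^u(\P^\ast)$. For $0\le\bl\le1\le\bu<\infty$ and $B\ge1$, let $\mathcal P$ be the set of pairs with $\bl\le\ps\le\bu$ and $\pt\le B\ps$. The estimator knows the pair, so the minimax risk is
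\[
\RR_n(B,\bl,\bu)=\sup_{(\ps,\pt)\in\mathcal P}\ \inf_{\hat H}\ \sup_{f\in\F}\ \E\big|\hat H(\S)-I_f^q\big| .
\]
Randomized estimators are allowed. Averaging over their internal randomness does not increase the risk.

\begin{definition}[Effective sizes and the rate]\label{def:rate}
Let
\[
N=\lceil n/B\rceil,\qquad M=1\vee\lceil n\bl\rceil,\qquad U=B\bu N,
\]
so that $N\vee M\le n\le n\bu\le U$. For $1\le a\le b$ let
\[
\phi(a,b)=\begin{cases}a^{-\gamma},&\gamma>0,\\ \log^{1-1/p}(eb/a),&\gamma=0,\\ b^{-\gamma},&\gamma<0.\end{cases}
\]
The rate is $\rho=\max_{k\in\{1,\dots,N\}}\rho_k$, where
\[
\rho_k=\frac1N\;k^{\frac12-\frac1p}\;\phi(k\vee M,U)\;\phi(1,U/k)^{q-1}.
\]
\end{definition}

The sample is worth $N$ draws from the target and $M$ draws from the uniform distribution. A set of target mass $1/N$ has volume at least $1/U$. The number $\phi(a,b)$ is the height that a bump in $\F$ can reach if it is supported on a cube of volume $1/a$ and constant on a cube of volume about $1/b$.

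\section{The Minimax Rate and Its Attainability}\label{sec:main}

We state the lower bound in Section \ref{sec:lower}, describe the estimator in Section \ref{sec:upper}, and compare the resulting rate with (\ref{eq:old}) in Section \ref{sec:explicit}.

\subsection{Minimax lower bound}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that $\bl\le\frac12$ and $\bu\ge2$, or that $\bl=\bu=1$. Then for all $n\ge1$ and $B\ge1$,
\[
\RR_n(B,\bl,\bu)\gtrsim\rho .
\]
\end{theorem}

Some condition on $(\bl,\bu)$ is needed, because either bound alone forces the source to be uniform when it equals $1$. The term $\rho_k$ comes from $k$ bumps that the sample mostly misses. Its factors arise as follows.

\textbf{Covariate Shift}: A region of source mass about $1/n$ can carry target mass about $1/N$. This gives the factor $1/N$.

\textbf{Source Density}: Each unobserved region has volume at most of order $1/M$, and $k$ of them must fit in $\Omega$. The target mass inside it can be packed into volume $1/U$. This gives the height $\phi(k\vee M,U)$.

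\textbf{Function Class and Moment Order}: Sharing the norm among $k$ bumps costs $k^{-1/p}$, and their independent contributions add up to $k^{1/2}$. Placing them on a common plateau of height $\phi(1,U/k)$ amplifies their effect on $f^q$.

\subsection{Attainability}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $n\ge1$, $B\ge1$ and $0\le\bl\le1\le\bu<\infty$. For every pair in $\mathcal P$ there is an estimator $\hat H$ with
\[
\sup_{f\in\F}\E\big|\hat H(\S)-I_f^q\big|\lesssim\rho .
\]
The same holds if $\P^\ast$ is a measure of total mass at most one with $0\le \pt\le B\ps$.
\end{theorem}

\textbf{Construction Procedure.} Let $T=C_0\,\phi(1,U)$ for a large constant $C_0=C_0(d,s,p,q)\ge1$. Let $\tau_T$ clip a number to $[-T,T]$, and put $f_T=\tau_T(f)$. Suppose $n\ge3B$, and take disjoint subsamples $\S_0,\S_1,\S_2$ of size $n_0=\lfloor n/3\rfloor$. The first stage builds from $\S_0\cup\S_1$ a function $\hat f$ with $|\hat f|\le T$. The second stage returns
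\begin{equation}\label{eq:est}
\hat H=\int\hat f^q\,d\P^\ast+\frac1{n_0}\sum_{(x_i,y_i)\in\S_2}w(x_i)\big(\tau_T(y_i)^q-\hat f(x_i)^q\big).
\end{equation}
In its basic form, the first stage has three steps.
\begin{enumerate}
\item Thin $\S_0$ to a uniform sample, and interpolate it by a piecewise polynomial $f_0$ on cubes of volume about $1/M$.
\item For each $t<n_0$, correct $f_0$ by a Sobolev-penalized fit to the first $t$ points of $\S_1$, at resolution $1/U$.
\item Pick one of these $n_0$ fits uniformly at random and clip it at $T$.
\end{enumerate}
If $n<3B$, we simply integrate $\tau_T(f_0)^q$. Part (a) of the next proposition describes the basic form. The other parts describe variants that are needed in some regimes with $p>2$.

\begin{proposition}[First Stage]\label{prop:first}
Let $n\ge3B$. In each case below there is an estimator $\hat f$, based on $\S_0\cup\S_1$, with $|\hat f|\le T$ and
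\[
\sup_{f\in\F}\E\|f_T-\hat f\|_{\ast,r}^{r/2}\lesssim\varepsilon^{r/2}.
\]
\begin{itemize}
\item[(a)] If $p<\infty$: $r=p\vee2$ and $\varepsilon=N^{-1/r}\phi(M,U)$.
\item[(b)] If $p<\infty$ and $\frac1p\le\sigma<\frac12$: $r=1+\frac1{2\sigma}$ and $\varepsilon=N^{-1/p}\phi(N,U)$.
\item[(c)] If $2<p<\infty$ and $\sigma=\frac12$: $r=2$ and $\varepsilon=N^{-1/2}$.
\item[(d)] If $p=\infty$: $r=2$ and $\varepsilon=M^{-\sigma}$.
\end{itemize}
\end{proposition}

\subsection{The rate in each regime}\label{sec:explicit}

\begin{corollary}[Exact Order of the Minimax Risk]\label{cor:table}
Under the conditions of Theorem \ref{thm:lower}, $\RR_n(B,\bl,\bu)$ has the following order:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|l|l}
s>d/p&p\le2&N^{-1}M^{-\gamma}\\
&p>2,\ M\ge N&N^{-\frac12-\frac1p}M^{-\gamma}\\
&p>2,\ M<N&N^{-\frac12-\sigma}+N^{-1}M^{\frac12-\sigma}\\ \hline
s=d/p&p\le2&N^{-1}\big[\log\frac{eU}{M}\,\log^{q-1}(eU)\big]^{1-\frac1p}\\
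&p>2&N^{-\frac12-\sigma}\big[\log\frac{eU}{N\vee M}\,\log^{q-1}(eB\bu)\big]^{1-\frac1p}\\ \hline
s<d/p&\text{all }p&(B\bu)^{-q\gamma}\big(N^{-1-q\gamma}+N^{-\frac12-\sigma}\big)
\end{array}
\]
\end{corollary}

\begin{proof}
If $p\le2$, then $\rho_k$ is nonincreasing in $k$. If $\gamma<0$, it is a multiple of a power of $k$, so the maximum is at $1$ or $N$. If $\gamma>0$ and $p>2$, it increases for $k\le M$ and equals $k^{1/2-\sigma}/N$ for $k\ge M$. If $\gamma=0$ and $p>2$, then $\rho_k/\rho_N\le(k/N)^{1/2-1/p}\log^q(eN/k)\lesssim1$.
\end{proof}

Formulas (\ref{eq:head1}) and (\ref{eq:head2}) follow by substitution.

\begin{remark}
\begin{itemize}
\item[(i)] On a fixed ball, (\ref{eq:old}) is not a lower bound uniformly in $B$ and $\bu$. If $s>d/p$, $p>2$ and $\bl>0$ is fixed, the true risk for $B\le n$ is smaller by a factor of order $B^{1/2-1/p}\,\bu$. With fixed density bounds, linear growth in $B$ is correct when $s<d/p$ and the first term of (\ref{eq:head2}) dominates.
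\item[(ii)] Fix $B$, $\bu$ and $\bl>0$, and let $p\ge2$. The risk then has order exactly $\delta_n$, except when $p=2$, $s=d/2$ and $q\ge2$. There it has order $\delta_n\log^{(q-1)/2}(en)$. So a logarithm is unavoidable at $p=q=2$, $s=d/2$, which lies in the range of \citet{zhang}, even for uniform sampling without shift.
\item[(iii)] If $\bl=0$, $p\ge2$ and $s>d/p$, the risk has order $N^{-\min\{1,\,1/2+\sigma\}}$. Without a lower bound on the source density, smoothness beyond $d/2$ does not help.
\end{itemize}
\end{remark}

\section{Unbounded Likelihood Ratios}\label{sec:tail}

Since our constants do not depend on $B$, we can treat each level set of an unbounded ratio separately. Let $\RR_{n,\alpha}$ be the minimax risk when the condition $\pt\le B\ps$ is replaced by
\begin{equation}\label{eq:tail}
\P^\ast(w>t)\le t^{-\alpha}\qquad\text{for all }t\ge1.
\end{equation}
This is the tail condition of \citet[Theorem 3]{zhang}, with the probability read as a target probability. They leave open whether their bound $\delta_n^{\alpha/(1+\alpha)}$ is optimal.

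\begin{theorem}[Polynomial Tails]\label{thm:tail}
Fix $\bl>0$ and $\bu$ as in Theorem \ref{thm:lower}, and let $\alpha>0$ and $\gamma\ne0$. Put $\vartheta=\alpha/(1+\alpha)$ and $\zeta=\min\{\gamma,q\gamma\}$. Constants may now also depend on $(\alpha,\bl,\bu)$. If $\vartheta+\zeta>0$ and $\vartheta+\zeta\ne\frac12+\sigma$, then
\[
\RR_{n,\alpha}\asymp n^{-\min\{\vartheta+\zeta,\ \frac12+\sigma\}}.
\]
If $\vartheta+\zeta=\frac12+\sigma$, the same bounds hold with an extra factor $\log(en)$ in the upper bound. If $\vartheta+\zeta\le0$, the risk does not tend to zero, even over the pairs in (\ref{eq:tail}) that have a bounded ratio.
\end{theorem}

For instance, if $s>d/p$ and $2<p<\infty$, a tail exponent $\alpha>(p+2)/(p-2)$ causes no loss in the rate at all.

\section{Conclusion}\label{sec:conclusion}

We have determined how the minimax risk of moment estimation depends jointly on the sample size, the likelihood ratio bound and the two source density bounds. Reweighted calibration remains optimal throughout $n\ge3B$, provided the first stage is chosen suitably.

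The result has limits. The lower bound concerns the least favourable pair of distributions, and a particular pair may be easier. The estimator uses both densities and the parameters of the class. We have not treated $p=1$, noisy responses or unknown likelihood ratios.

\begin{thebibliography}{99}
\bibitem[Adams and Fournier(2003)]{adams} R. Adams and J. Fournier. \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem[Bakhvalov(1959)]{bakhvalov} N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. Translation in \emph{J. Complexity} 31, 2015.
\bibitem[Ball et al.(1994)]{ball} K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
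\bibitem[Blanchet et al.(2023)]{blanchet} J. Blanchet, H. Chen, Y. Lu and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. \emph{NeurIPS}, 2023. arXiv:2305.16527.
\bibitem[Brenner and Scott(2008)]{brenner} S. Brenner and L. R. Scott. \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer, 2008.
\bibitem[Cesa-Bianchi et al.(2004)]{cesa} N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory} 50, 2004.
\bibitem[Clarkson(1936)]{clarkson} J. A. Clarkson. Uniformly convex spaces. \emph{Trans. Amer. Math. Soc.} 40, 1936.
\bibitem[Holzmann and Meister(2024)]{holzmann} H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
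\bibitem[Kimber and Long(1995)]{kimber} D. Kimber and P. M. Long. On-line learning of smooth functions of a single variable. \emph{Theoret. Comput. Sci.} 148, 1995.
\bibitem[Krieg et al.(2022)]{kns} D. Krieg, E. Novak and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. \emph{Math. Comp.} 91, 2022. arXiv:2108.02055.
\bibitem[Ma et al.(2023)]{ma} C. Ma, R. Pathak and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 2023.
\bibitem[Ozawa(1995)]{ozawa} T. Ozawa. On critical cases of Sobolev's inequalities. \emph{J. Funct. Anal.} 127, 1995.
\bibitem[Viel(2026)]{viel} S. Viel. Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
\bibitem[Vovk(2007)]{vovk} V. Vovk. Competing with wild prediction rules. \emph{Machine Learning} 69, 2007.
\bibitem[Zamolodtchikov(2026)]{zamo} P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
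\bibitem[Zhang et al.(2025)]{zhang} Z. Zhang, X. Liu, S. Wang and J. Teng. Minimax optimal two-stage algorithm for moment estimation under covariate shift. \emph{ICLR}, 2025. arXiv:2506.23453.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Proof Sketch.} We place $k$ small cubes close together. Each has a core where both densities are as large as allowed, surrounded by a region where the source is as small as allowed. Each cube independently carries a bump or not, and the data say nothing about the cubes they miss.

\begin{lemma}[Bumps]\label{lem:bump}
Let $C'\subset C\subset\Omega$ be concentric axis-parallel cubes, with the side of $C'$ at most half that of $C$. There is a smooth $\psi\ge0$, supported in $C$ and equal to $1$ on $C'$, with $\|\psi\|_{\W^{s,p}}\lesssim1/\phi(|C|^{-1},|C'|^{-1})$.
\end{lemma}

\begin{proof}
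Put the centre at the origin, and let $R$ and $R'$ be the half-sides. Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. For $h\le1$ we have $\|\chi(\cdot/h)\|_{\W^{s,p}}\lesssim h^{-d\gamma}$. Take $\psi=\chi(\cdot/R)$ if $\gamma>0$, and $\psi=\chi(\cdot/(2R'))$ if $\gamma<0$.

If $\gamma=0$, then $p<\infty$. Let $L=\lfloor\log_2(R/R')\rfloor\ge1$ and $\psi(x)=L^{-1}\sum_{j=0}^{L-1}\chi(2^jx/R)$. The $L^p$ norms of the summands decay geometrically, so $\|\psi\|_p\lesssim1/L$. For $1\le|\mu|\le s$, the $\mu$-th derivatives of the summands are nonzero on disjoint shells and have bounded $L^p$ norms. Hence $\|D^\mu\psi\|_p\lesssim L^{1/p-1}$, and $L\asymp\log(e|C|/|C'|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $k\in\{1,\dots,N\}$ and $a\in[k\vee M,U]$. Let $C$ be the cube of side $\frac18(k/a)^{1/d}$ concentric with $\Omega$. It contains $k$ disjoint cubes $C_j$ of side $\frac1{16}a^{-1/d}$. Let the core $C_j'$ be concentric with $C_j$, of side $\frac1{32}U^{-1/d}$.

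\emph{The densities.} Set $\ps=\bu$ on each $C_j'$ and $\ps=\bl$ on each $C_j\setminus C_j'$. Since $U\ge n\bu$ and $a\ge n\bl$,
\begin{equation}\label{eq:mass}
\P^\circ(C_j)\le\frac{\bu}{16U}+\frac{\bl}{16a}\le\frac1{8n}.
\end{equation}
The union of the $C_j$ has mass at most $1/8$ and volume at most $1/16$. On the rest of $\Omega$, let $\ps$ be the constant that makes the total mass one. This constant lies in $[\frac78,\frac{16}{15}]$, and it equals $1$ if $\bl=\bu=1$. So $\bl\le\ps\le\bu$.

Set $\pt=B\ps$ on the cores, so that each has target mass $32^{-d}/N$. Off the cores, let $\pt$ be the constant multiple of $\ps$ that makes the total mass one. The multiple is in $(0,1]$, so the pair belongs to $\mathcal P$.

\emph{The functions.} Apply Lemma \ref{lem:bump} to $C\subset\Omega$ to get $\psi_0$, and to $C_j'\subset C_j$ to get $\psi_j$. Put $A=\phi(1,a/k)$ and $h=k^{-1/p}\phi(a,U)$. Changing the arguments of $\phi$ by bounded factors changes its value by a bounded factor, and $\psi_1,\dots,\psi_k$ have disjoint supports. Hence, for a small constant $c>0$,
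\[
f_\eta=c\Big(A\psi_0+h\sum_{j=1}^k\eta_j\psi_j\Big)\in\F\qquad\text{for all }\eta\in\{0,1\}^k.
\]
The moment of $f_\eta$ is a constant plus $\sum_j\eta_j\omega_j$, where
\begin{equation}\label{eq:omega}
\omega_j=c^q\int_{C_j}\big((A+h\psi_j)^q-A^q\big)\,d\P^\ast\ \ge\ c^qA^{q-1}h\,\P^\ast(C_j')\ \gtrsim\ \frac{A^{q-1}h}N .
\end{equation}

\emph{The Bayes risk.} Draw $\eta$ uniformly. Let $\mathcal J$ be the set of $j$ for which $C_j$ contains no sample point. Given $\S$, the variables $(\eta_j)_{j\in\mathcal J}$ are independent fair bits, independent of the other coordinates. Reveal those other coordinates to the estimator as well. The posterior law of the moment is then symmetric about its mean. By Khintchine's inequality, every estimator has conditional risk at least
\[
\E_\eta\Big|\sum_{j\in\mathcal J}(\eta_j-\tfrac12)\omega_j\Big|\gtrsim\sqrt{\#\mathcal J}\ \min_j\omega_j .
\]
By (\ref{eq:mass}), $\E\sqrt{\#\mathcal J}\ge\E[\#\mathcal J]/\sqrt k\ge\frac78\sqrt k$. Therefore
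\[
\RR_n\gtrsim N^{-1}k^{\frac12-\frac1p}\,\phi(a,U)\,\phi(1,a/k)^{q-1}.
\]
Choose $a=k\vee M$ if $\gamma>0$, and $a=U$ if $\gamma<0$. The right side is then $\rho_k$. If $\gamma=0$, choose $a=\sqrt{(k\vee M)U}$. Then $\log\frac{eU}a\ge\frac12\log\frac{eU}{k\vee M}$ and $\log\frac{ea}k\ge\frac12\log\frac{eU}k$, so the right side is $\gtrsim\rho_k$. Maximizing over $k$ finishes the proof.
\end{proof}

\subsection{Approximation, clipping and the pilot estimator}

In this subsection and the next two, we use only that $\P^\ast$ has mass at most one and that $\pt\le B\ps\le U/N$. In particular, $\|\cdot\|_{\ast,u}$ is nondecreasing in $u$.

Dyadic cubes are half-open subcubes of $\Omega$. For $a\ge1$, let $\D_a$ be the dyadic partition whose cubes have volume in $(2^{-d}/a,1/a]$. Let $\Pi$ be the space of polynomials of degree less than $s$, and $\pi_Qg$ the $L^2(Q)$-projection of $g$ onto $\Pi$. It is defined for $g\in L^1(Q)$ and satisfies $\sup_Q|\pi_Qg|\lesssim|Q|^{-1}\int_Q|g|$. Let $V_a$ be the space of functions that agree with an element of $\Pi$ on each $Q\in\D_a$, and let $P_ag\in V_a$ equal $\pi_Qg$ on $Q$. Put
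\[
|g|_{p,Q}^p=\sum_{|\mu|=s}\|D^\mu g\|_{L^p(Q)}^p,\qquad
\|g\|_{[a],p}^p=a^{\sigma p}\|g\|_p^p+\sum_{Q\in\D_a}|g|_{p,Q}^p .
\]
The seminorm has its usual meaning for $p=\infty$. For $p<\infty$, let $X_{a,p}$ be the space of functions that lie in $\W^{s,p}(Q)$ for each $Q\in\D_a$, with the norm $\|\cdot\|_{[a],p}$. It is isometric to a closed subspace of an $L^p$ space.

We use three classical facts.
\begin{itemize}
\item[(F1)] \emph{Sobolev embedding} \citep{adams}. We have $\|g\|_u\le S_u\|g\|_{\W^{s,p}}$, with $S_u\lesssim1$ for $u=\infty$ if $\gamma>0$, and for $u=-1/\gamma$ if $\gamma<0$. If $\gamma=0$, then $S_u\lesssim u^{1-1/p}$ for all $p\le u<\infty$ (\citealp{ozawa}, applied after extension to $\mathbb R^d$). Moreover, $\|g\|_{\W^{s,p}}\asymp\|g\|_p+|g|_{p,\Omega}$.
\item[(F2)] \emph{The Bramble--Hilbert lemma} \citep[Chapter 4]{brenner}, combined with (F1) and scaling. For each fixed $u$ with $\W^{s,p}\subset L^u$, we have $\|g-\pi_Qg\|_{L^u(Q)}\lesssim|Q|^{\gamma+1/u}|g|_{p,Q}$.
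\item[(F3)] \emph{Uniform convexity} \citep{clarkson,ball}. In any $L^p$ space with $1<p<\infty$, and with $r=p\vee2$, there is $c_p>0$ such that
\[
\big\|\tfrac12(v+v')\big\|^r+c_p\|v-v'\|^r\le\tfrac12\big(\|v\|^r+\|v'\|^r\big).
\]
\end{itemize}

\begin{lemma}[Projections]\label{lem:proj}
Let $1<p<\infty$ and $1\le a\le b$.
\begin{itemize}
\item[(i)] $\|P_bg\|_\infty\lesssim\phi(a,b)\|g\|_{[a],p}$ for all $g\in X_{a,p}$.
\item[(ii)] $\|f-P_bf\|_u\lesssim b^{-\gamma-1/u}$ for $f\in\F$ and each fixed $u\in[p,\infty)$ with $\gamma+1/u\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R\in\D_b$ lie in $Q\in\D_a$. By H\"older's inequality and (F1) rescaled to $Q$,
\[
\sup_R|P_bg|\lesssim|R|^{-1/u}\|g\|_{L^u(Q)}\lesssim S_u\,(b/a)^{1/u}a^{-\gamma}\|g\|_{[a],p},
\]
with constants independent of $u$. Take $u=\infty$ if $\gamma>0$, $u=-1/\gamma$ if $\gamma<0$, and $u=p+\log(b/a)$ if $\gamma=0$. This proves (i). For (ii), sum the $u$-th powers of (F2) over $\D_b$ and use $u\ge p$.
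\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
If $C_0$ is large enough, the following hold for all $f\in\F$.
\begin{itemize}
\item[(i)] $\int|f^q-f_T^q|\,d\P^\ast\lesssim\rho_1$, and $f_T=f$ if $\gamma>0$.
\item[(ii)] If $p<\infty$ and $r=p\vee2$, then $U\|f_T-P_Uf\|_r^r\lesssim U^{-\gamma r}$.
\item[(iii)] Fix $u\in[1,\infty)$. If $\gamma<0$, then $\|f_T\|_{\ast,u}\lesssim T\,(N^\gamma\vee N^{-1/u})$. If $\gamma=0$, then $\|f_T\|_{\ast,u}\lesssim\phi(1,U/N)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The case $\gamma>0$ follows from (F1). Let $\gamma\le0$, so that $\rho_1\ge U^{-q\gamma}/N$. For any $v\ge q$,
\[
\int|f^q-f_T^q|\,d\P^\ast\le\frac UN\int_{|f|>T}|f|^q\le\frac UN\,T^q\big(\|f\|_v/T\big)^v .
\]
If $\gamma<0$, take $v=-1/\gamma\ge q$. Then $T^v\asymp U$, and the bound is $\lesssim U^{-q\gamma}/N$. If $\gamma=0$, take $v=p+q+\log U$. For large $C_0$, (F1) gives $\|f\|_v\le e^{-2}T$, so the bound is at most $T^q/(NU)\lesssim1/N$.

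(ii) For large $C_0$, Lemma \ref{lem:proj}(i) gives $|P_Uf|\le T$. Hence $|f_T-P_Uf|\le\min\{|f-P_Uf|,2T\}$. If $p\ge2$ or $\gamma\ge0$, apply Lemma \ref{lem:proj}(ii) with $u=r$. Otherwise $r=2$ and $T\asymp U^{-\gamma}$, so
\[
U\|f_T-P_Uf\|_2^2\le(2T)^{2-p}\,U\|f-P_Uf\|_p^p\lesssim U^{-2\gamma}.
\]

(iii) We have $\|f_T\|_{\ast,v}\le(U/N)^{1/v}\|f\|_v$. If $\gamma=0$, take $v=p+u+\log(U/N)$ and use (F1). If $\gamma<0$, take $v=-1/\gamma$ to get $\|f_T\|_{\ast,v}\lesssim TN^\gamma$. This covers $u\le v$. For $u>v$, we have $\|f_T\|_{\ast,u}\le T^{1-v/u}\|f_T\|_{\ast,v}^{v/u}\lesssim TN^{-1/u}$.
\end{proof}

Let $J=\dim\Pi$, and choose $J$ points of $\Omega$ at which interpolation from $\Pi$ is unique. By continuity, these points lie in disjoint dyadic cubes $E_1,\dots,E_J$ of a common side $2^{-\ell}$ with the following property. For any choice of one node in each $E_j$, interpolation is unique, and the absolute values of the Lagrange polynomials sum to at most $\Lambda$ on $\Omega$. Here $\ell$ and $\Lambda\ge J$ depend only on $(d,s)$. For a dyadic cube $Q$, let $E_j(Q)$ be the rescaled copy of $E_j$ in $Q$.

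\begin{lemma}[Pilot]\label{lem:pilot}
From $n_0\in[n/5,n]$ observations one can build $f_0\in V_M$ such that, for all $f\in\F$,
\[
\E\|f-f_0\|_{[M],p}^p\lesssim1\quad\text{if }p<\infty,\qquad
\sup_x\E|f(x)-f_0(x)|^2\lesssim M^{-2\sigma}\quad\text{if }p=\infty.
\]
\end{lemma}

\begin{proof}
If $M=1$, take $f_0=0$. Otherwise $n_0\bl\asymp M$. Keep each $x_i$ independently with probability $\bl/\ps(x_i)$. Then $x_i$ is kept and lies in a set $A$ with probability $\bl|A|$. Call a dyadic cube $Q$ \emph{full} if every $E_j(Q)$ contains a kept point.

For $R\in\D_M$, let $Q(R)$ be the smallest full dyadic cube containing $R$. On $R$, let $f_0$ be the polynomial that interpolates $f$ at the first kept point of each $E_j(Q(R))$. If no such cube exists, put $f_0=0$ on $R$. This last event requires that $\Omega$ is not full, which has probability $\lesssim e^{-cM}$ for a constant $c>0$.

Fix $Q\supseteq R$ and write $g_Q=f-\pi_Qf$. On the event $\{Q(R)=Q\}$, for $x\in R$,
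\begin{equation}\label{eq:pilot}
|f(x)-f_0(x)|\le|g_Q(x)|+\Lambda\max_{\text{kept }x_i\in Q}|g_Q(x_i)| .
\end{equation}
If $Q\ne R$, this event forces the child of $Q$ that contains $R$ not to be full. That child is still not full when the $i$-th observation is deleted. So for each $i$, the event is contained in one that is independent of the $i$-th observation and its thinning, and has probability at most
\[
J\big(1-\bl\,2^{-d(\ell+1)}|Q|\big)^{n_0-1}\lesssim e^{-cM|Q|}.
\]
If $Q=R$, the sure event has probability $\lesssim e^{-cM|Q|}$ too, because $M|R|\le1$.

Let $p<\infty$. Bounding the $p$-th power of the maximum in (\ref{eq:pilot}) by a sum over $i$ gives
\[
\E\Big[\mathbf 1\{Q(R)=Q\}\int_R|f-f_0|^p\Big]\lesssim e^{-cM|Q|}\Big(\int_R|g_Q|^p+M|R|\int_Q|g_Q|^p\Big).
\]
Sum over $R\subseteq Q$, apply (F2) with $u=p$, and sum over all $Q$ of a given volume $v$. This yields
\[
\E\|f-f_0\|_p^p\lesssim e^{-cM}+\sum_ve^{-cMv}(1+Mv)\,v^{\sigma p}\lesssim M^{-\sigma p},
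\]
where $v$ runs over the dyadic volumes above $2^{-d}/M$. The derivatives of order $s$ of $f_0$ vanish on each $R$, so the first claim follows.

If $p=\infty$, the right side of (\ref{eq:pilot}) is $\lesssim|Q|^\sigma$. Hence $\E|f(x)-f_0(x)|^2\lesssim e^{-cM}+\sum_ve^{-cMv}v^{2\sigma}\lesssim M^{-2\sigma}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:first}}

Here $n\ge3B$, so $n_0\ge n/5$ and $B/n_0\lesssim1/N$. Label the points of $\S_1$ as $x_1,\dots,x_{n_0}$. The following lemma is the main step. Its constants do not depend on how the source is spread over $\Omega$.

\begin{lemma}[Sequential Fit]\label{lem:seq}
Let $p<\infty$, $r_0=p\vee2$ and $\kappa_0=U^{-\gamma}$. Let $m\in\{1,2\}$. For $1\le j\le m$, let $X_j$ be a closed subspace of an $L^{p_j}$ space with $1<p_j<\infty$, and put $r_j=p_j\vee2$. Let $L_j:X_j\to V_U$ be linear with $\|L_jv\|_\infty\le\kappa_j\|v\|$, and fix $f_0\in V_U$.

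There is an estimator $\hat f$ based on $\S_1$, with $|\hat f|\le T$, that has the following property. If $f\in\F$ and $P_Uf=f_0+\sum_{j=1}^mL_jv_j^\ast$, then for $1\le r\le\min_{0\le j\le m}r_j$,
\[
\big(\E\|f_T-\hat f\|_{\ast,r}^r\big)^{1/r}\lesssim\sum_{j=0}^m\kappa_j\Big(\frac KN\Big)^{1/r_j},\qquad K=1+\sum_{j=1}^m\|v_j^\ast\|^{r_j}.
\]
The constant may also depend on the $p_j$.
\end{lemma}

\begin{proof}
Let $X_0$ be $\mathbb R^{n_0}$ with the $\ell^{r_0}$ norm; it holds the residuals. On $X_0\times\dots\times X_m$ define
\[
\Psi(v)=\sum_{j=0}^m\|v_j\|^{r_j},\qquad\lambda_i(v)=\kappa_0v_{0,i}+\sum_{j=1}^m(L_jv_j)(x_i).
\]
For $0\le t\le n_0$, let $v^t$ minimize $\Psi$ subject to
\begin{equation}\label{eq:constraints}
\lambda_i(v)=\tau_T(y_i)-f_0(x_i),\qquad 1\le i\le t.
\end{equation}
The constraints define a nonempty closed affine set, so (F3) gives a unique minimizer. Put $g_t=f_0+\sum_{j\ge1}L_jv_j^t$. It depends only on the first $t$ observations. It is measurable in them, being the unique solution of a convex problem in the finite-dimensional space $V_U$. Let $\hat f=\tau_T(g_{\iota-1})$, where $\iota$ is uniform on $\{1,\dots,n_0\}$ and independent of the data.

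\emph{Each error is paid for by an increase of $\Psi$.} Let $\Delta_t=\Psi(v^t)-\Psi(v^{t-1})\ge0$. The midpoint of $v^t$ and $v^{t-1}$ satisfies the first $t-1$ constraints. By minimality and (F3),
\[
\Psi(v^{t-1})\le\tfrac12\big(\Psi(v^t)+\Psi(v^{t-1})\big)-c\,\Psi(v^t-v^{t-1}),
\]
so $\Psi(v^t-v^{t-1})\lesssim\Delta_t$. Minimality also gives $v^{t-1}_{0,t}=0$. Hence
\begin{equation}\label{eq:step}
|f_T(x_t)-g_{t-1}(x_t)|=|\lambda_t(v^t-v^{t-1})|\lesssim\sum_{j=0}^m\kappa_j\Delta_t^{1/r_j}.
\end{equation}

\emph{The total increase is bounded.} Put $v^\ast_{0,i}=(f_T-P_Uf)(x_i)/\kappa_0$. Then $v^\ast$ satisfies all the constraints (\ref{eq:constraints}), so $\sum_t\Delta_t\le\Psi(v^\ast)$. Since $n_0\ps\le U$, Lemma \ref{lem:clip}(ii) gives $\E\|v_0^\ast\|^{r_0}\lesssim1$. Thus $\E\sum_t\Delta_t\lesssim K$.

\emph{Passing to the target.} Clipping does not increase the distance to $f_T$, and $x_t$ is independent of $g_{t-1}$. Therefore
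\[
\E\|f_T-\hat f\|_{\ast,r}^r\le\frac1{n_0}\sum_{t=1}^{n_0}\E\big[w(x_t)\,|f_T(x_t)-g_{t-1}(x_t)|^r\big].
\]
We have $\E w(x_t)\le1$, $w\le B$ and $r\le r_j$. So H\"older's inequality gives
\[
\frac1{n_0}\sum_t\E\big[w(x_t)\Delta_t^{r/r_j}\big]\le\Big(\frac B{n_0}\,\E\sum_t\Delta_t\Big)^{r/r_j}\lesssim\Big(\frac KN\Big)^{r/r_j}.
\]
Combining the last two displays with (\ref{eq:step}) proves the lemma.
\end{proof}

Note that $\kappa_0=U^{-\gamma}\le\phi(a,U)$ for all $a\in[1,U]$.

\begin{proof}[Proof of (a)]
Build $f_0$ from $\S_0$ by Lemma \ref{lem:pilot} and condition on it. Apply Lemma \ref{lem:seq} with $m=1$, $X_1=X_{M,p}$, $L_1=P_U$ and $v_1^\ast=f-f_0$. This is allowed because $P_Uf_0=f_0$. By Lemma \ref{lem:proj}(i) we may take $\kappa_1\lesssim\phi(M,U)$. With $r=p\vee2$, the conditional $r$-th moment of the error is $\lesssim\varepsilon^rK$. By Jensen's inequality,
\[
\E\|f_T-\hat f\|_{\ast,r}^{r/2}\lesssim\varepsilon^{r/2}\,\E K^{1/2}\le\varepsilon^{r/2}\big(1+\E\|f-f_0\|_{[M],p}^{r/2}\big)\lesssim\varepsilon^{r/2}.
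\]
The last step uses Lemma \ref{lem:pilot} and $r/2\le p$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $2<r<1/\sigma\le p$. We penalize the coarse and fine parts of $f$ with different exponents. Apply Lemma \ref{lem:seq} with $f_0=0$, $m=2$ and
\[
(X_1,L_1,v_1^\ast)=(X_{1,r},\,P_N,\,f),\qquad(X_2,L_2,v_2^\ast)=(X_{N,p},\,P_U,\,f-P_Nf).
\]
Then $L_1v_1^\ast+L_2v_2^\ast=P_Uf$, and $K\lesssim1$ by Lemma \ref{lem:proj}(ii). Lemma \ref{lem:proj}(i) gives $\kappa_2\lesssim\phi(N,U)$. Applied with $r$ in place of $p$, where $\sigma-1/r<0$, it gives $\kappa_1\lesssim N^{1/r-\sigma}$. Hence
\[
\big(\E\|f_T-\hat f\|_{\ast,r}^r\big)^{1/r}\lesssim N^{-\sigma}+N^{-1/p}\phi(N,U)\le2\varepsilon,
\]
because $N^{-\gamma}\le\phi(N,U)$ when $\gamma\ge0$.
\end{proof}

\begin{proof}[Proof of (c)]
Here $\gamma>0$, so $f$ is continuous and $f_T=f$. We use a leave-one-out argument.

For a finite set $Y\subset\Omega$ and $x\notin Y$, call a dyadic cube $Q\ni x$ \emph{admissible} if there are numbers $(c_y)_{y\in Y\cap Q}$ with
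\[
\sum_y|c_y|\le\Lambda\qquad\text{and}\qquad\pi(x)=\sum_yc_y\pi(y)\quad\text{for all }\pi\in\Pi .
\]
An admissible cube must meet $Y$, since $\Pi$ contains the constants. So there is a smallest admissible cube if there is any. Using that cube and the coefficient vector of least Euclidean norm, set $g_Y(x)=\sum_yc_yf(y)$. If no cube is admissible, set $g_Y(x)=0$. We claim that for every finite $Z\subset\Omega$,
\begin{equation}\label{eq:loo}
\sum_{x\in Z}|f(x)-g_{Z\setminus\{x\}}(x)|^2\lesssim1 .
\end{equation}

\emph{Each cube is used a bounded number of times.} Fix a dyadic cube $R$, and consider the evaluation functionals on $\Pi$ at the points of $Z\cap R$. Among them, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each of the others is a combination of this basis with coefficients in $[-1,1]$. Since $\Lambda\ge J$, the cube $R$ is inadmissible for at most $J$ points $x\in Z\cap R$, where $Y=Z\setminus\{x\}$.

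Taking $R=\Omega$, at most $J$ points have no admissible cube, and they contribute $O(1)$ to (\ref{eq:loo}). For the other points, let $Q_x$ be the smallest admissible cube, and let $\mathcal Q$ be the set of these cubes. The child of $Q_x$ that contains $x$ is inadmissible for $x$. So each $Q\in\mathcal Q$ equals $Q_x$ for at most $2^dJ$ points.

\emph{The cubes contain large subcubes of bounded overlap.} For $Q\in\mathcal Q$, pick $x$ with $Q_x=Q$, and let $R$ be the child that contains $x$. Some $E_j(R)$ misses $Z\setminus\{x\}$, since otherwise Lagrange interpolation would make $R$ admissible. Call this subcube $H_Q$. It has volume $2^{-d(\ell+1)}|Q|$ and contains at most one point of $Z$. Every cube in $\mathcal Q$ contains at least two points of $Z$.

Fix $z\in\bigcup_QH_Q$, and let $Q$ be the largest cube with $z\in H_Q$. If also $z\in H_{Q'}$, then $Q'$ contains $z$ and cannot lie inside $H_Q$. So $H_Q\subsetneq Q'\subseteq Q$. Thus $z$ belongs to $H_{Q'}$ for at most $\ell+1$ cubes $Q'$.

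\emph{Summation.} Let $u=(2+p)/2\in(2,p)$ and $G=\sum_{|\mu|=s}|D^\mu f|^u$, extended by zero outside $\Omega$. Let $G^\star$ be its Hardy--Littlewood maximal function over cubes. Apply (F2) for the embedding $\W^{s,u}\subset L^\infty$. For $Q=Q_x$ this gives
\[
|f(x)-g_{Z\setminus\{x\}}(x)|^2\le(1+\Lambda)^2\|f-\pi_Qf\|_{L^\infty(Q)}^2
\lesssim|Q|\Big(\frac1{|Q|}\int_QG\Big)^{2/u}\lesssim\int_{H_Q}(G^\star)^{2/u}.
\]
By the two previous steps, the sum of these terms over $x$ is
\[
\lesssim\int_\Omega(G^\star)^{2/u}\le\|G^\star\|_{p/u}^{2/u}\lesssim\|G\|_{p/u}^{2/u}\lesssim1,
\]
since the maximal operator is bounded on $L^{p/u}$. This proves (\ref{eq:loo}).

Now let $\hat f=\tau_T(g_Y)$, where $Y$ is the set of points of $\S_1$, and put $\hat f=f$ on $Y$. Apply (\ref{eq:loo}) to $n_0+1$ independent source points, which are almost surely distinct. By exchangeability, $\E\int|f-\hat f|^2d\P^\circ\lesssim1/(n_0+1)$. Hence $\E\|f-\hat f\|_{\ast,2}^2\lesssim B/n_0\lesssim1/N$.
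\end{proof}

\begin{proof}[Proof of (d)]
Take $\hat f=\tau_T(f_0)$, and integrate the pointwise bound of Lemma \ref{lem:pilot} against $\P^\ast$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Suppose first that $n<3B$, so that $N\le3$. Build $f_0$ from the whole sample and let $\hat H=\int\tau_T(f_0)^q\,d\P^\ast$. By Lemma \ref{lem:clip}(i),
\[
\E|\hat H-I_f^q|\lesssim\rho_1+T^{q-1}\,\E\|f-f_0\|_{\ast,1}.
\]
If $p<\infty$, then $\|f-f_0\|_{\ast,1}\le U^{1/p}\|f-P_Uf\|_p+\|P_U(f-f_0)\|_\infty$. By Lemmas \ref{lem:proj} and \ref{lem:pilot}, its expectation is $\lesssim U^{-\gamma}+\phi(M,U)\lesssim\phi(M,U)$. If $p=\infty$, Lemma \ref{lem:pilot} gives the same bound directly. So the risk is $\lesssim N\rho_1\le3\rho_1$.

From now on let $n\ge3B$, and use the estimator (\ref{eq:est}). Given $\hat f$, it has mean $\int f_T^q\,d\P^\ast$ and variance at most $(B/n_0)\|f_T^q-\hat f^q\|_{\ast,2}^2$. By Lemma \ref{lem:clip}(i),
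\[
\E|\hat H-I_f^q|\lesssim\rho_1+\mathcal E,\qquad\mathcal E:=N^{-1/2}\,\E\|f_T^q-\hat f^q\|_{\ast,2}.
\]
It remains to choose $\hat f$ so that $\mathcal E\lesssim\rho$. Write $\xi=f_T-\hat f$. Since $|f_T|\le T$ and $|\hat f|\le T$,
\begin{equation}\label{eq:crude}
\mathcal E\lesssim N^{-1/2}\,T^{q-1}\,\E\|\xi\|_{\ast,2}.
\end{equation}
In every part of Proposition \ref{prop:first} we have $r\ge2$, so $\E\|\xi\|_{\ast,2}\le\E\|\xi\|_{\ast,r}\lesssim\varepsilon$.

(Case I) $p\le2$. Part (a) and (\ref{eq:crude}) give $\mathcal E\lesssim N^{-1}T^{q-1}\phi(M,U)\lesssim\rho_1$.

(Case II) $p>2$ and $\gamma>0$. Here $T\asymp1$ and $f_T=f$, and we use (\ref{eq:crude}). If $M\ge N$, part (a) or (d) gives $\mathcal E\lesssim N^{-1/2-1/p}M^{-\gamma}=\rho_N$.

Let $M<N$. The ball $\F$ only grows when $p$ is lowered. So we may apply the proposition with any exponent $p'\in(1,p]$ for which $\sigma>1/p'$, and we still have $T\asymp1$ and $f_T=f$.
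\begin{itemize}
\item If $\sigma>\frac12$, part (a) with $p'=2$ gives $\mathcal E\lesssim N^{-1}M^{1/2-\sigma}=\rho_M$.
\item If $\sigma=\frac12$, part (c) with $p'=\min\{p,4\}$ gives $\mathcal E\lesssim N^{-1}=\rho_N$.
\item If $\sigma<\frac12$, part (b) with $p'=\min\{p,2/\sigma\}$ gives $\mathcal E\lesssim N^{-1/2-\sigma}=\rho_N$.
\end{itemize}

(Case III) $p>2$ and $\gamma\le0$. Then $p<\infty$. Use part (b) if $\gamma=0$ and $M<N$, and part (a) otherwise. In either case $r>2$ and
\[
\varepsilon=N^{-1/p}\phi(N\vee M,U),\qquad\rho_N=N^{-1/2}\varepsilon A^{q-1},\qquad\text{where }A:=\phi(1,U/N).
\]
If $q=1$, then (\ref{eq:crude}) gives $\mathcal E\lesssim\rho_N$.

Let $q\ge2$. Put $u=2r(q-1)/(r-2)$ and $\theta=\min\{q,r/2\}>1$. Since $|\xi|\le2T$, we have
\[
|f_T^q-\hat f^q|\lesssim|\xi||f_T|^{q-1}+|\xi|^q\lesssim|\xi||f_T|^{q-1}+T^{q-\theta}|\xi|^\theta.
\]
H\"older's inequality and $2\theta\le r$ give
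\begin{equation}\label{eq:fine}
\mathcal E\lesssim N^{-1/2}\varepsilon\,\|f_T\|_{\ast,u}^{q-1}+N^{-1/2}\,T^{q-\theta}\varepsilon^\theta .
\end{equation}

Suppose $\gamma<0$. Then $r=p$, and
\[
\varepsilon\asymp TN^{-1/p},\qquad\rho_1\asymp T^q/N,\qquad\rho_N\asymp T^qN^{-\frac12-\frac1p+(q-1)\gamma}.
\]
Since $(q-1)/u=\frac12-\frac1p$, Lemma \ref{lem:clip}(iii) shows that the first term of (\ref{eq:fine}) is $\lesssim\rho_N\vee\rho_1$. The second term has order $T^qN^{-1/2-\theta/p}$. If $\theta=p/2$, this is $\asymp\rho_1$. If $\theta=q$, it is $\lesssim\rho_N$, because $\gamma\ge-1/p$.

Suppose $\gamma=0$. By Lemma \ref{lem:clip}(iii), the first term of (\ref{eq:fine}) is $\lesssim\rho_N$. Also $\varepsilon\le N^{-1/p}A$ and $T\lesssim A\log(eN)$. So the second term is
\[
\lesssim\rho_N\,N^{-(\theta-1)/p}\log^{q}(eN)\lesssim\rho_N .
\]
This covers all cases.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}

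\begin{proof}
Write $\rho(t)$ for the rate of Definition \ref{def:rate} with $B=t$, and put $F(t)=t^{-\vartheta}\rho(t)$. Let $\beta=\min\{1+\zeta,\frac12+\sigma\}$. Since $\bl>0$ and $\bu$ are fixed, $M\asymp n$ and $U\asymp n\vee t$. Hence
\begin{equation}\label{eq:F}
F(t)\asymp\begin{cases}
t^{\beta-\zeta-\vartheta}\,n^{-\beta},&1\le t\le n,\\
t^{-\vartheta}\,n^{-\zeta},&t\ge n,\ \gamma>0,\\
t^{-\vartheta-\zeta},&t\ge n,\ \gamma<0.
\end{cases}
\end{equation}

\emph{Lower bound.} Fix $t\ge1$ and repeat the construction of Appendix \ref{app:lower} with $B=t$, but set $\pt=t^{1-\vartheta}\ps$ on the cores. Then $w\le1$ off the cores. The cores have total target mass at most $t^{-\vartheta}=(t^{1-\vartheta})^{-\alpha}$, so (\ref{eq:tail}) holds. The only change in the argument is that the lower bound in (\ref{eq:omega}) is multiplied by $t^{-\vartheta}$. Thus $\RR_{n,\alpha}\gtrsim F(t)$. Taking $t=1$ and $t=n$, and using $\vartheta<1$, we get
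\[
\RR_{n,\alpha}\gtrsim n^{-\beta}\vee n^{-\vartheta-\zeta}=n^{-\min\{\vartheta+\zeta,\,\frac12+\sigma\}}.
\]
This also proves the assertion for $\vartheta+\zeta\le0$.

\emph{Upper bound.} Let $\vartheta+\zeta>0$. Put $A_0=\{w\le2^{1/\alpha}\}$, and $A_j=\{2^{j/\alpha}<w\le2^{(j+1)/\alpha}\}$ for $j\ge1$. By (\ref{eq:tail}), the measure $\nu_j=2^j\,\P^\ast|_{A_j}$ has mass at most one. Its density is at most $t_j\ps$, where $t_j=2^{1/\alpha}2^{j/\vartheta}$. Theorem \ref{thm:upper} gives an estimator $\hat H_j$ of $\int f^q\,d\nu_j$ with risk $\lesssim\rho(t_j)$. All the $\hat H_j$ may use the same sample.

By (F1) and H\"older's inequality, $\int|f|^q\,d\nu_j\lesssim1\vee t_j^{-\zeta}$. So the series $I_f^q=\sum_j2^{-j}\int f^q\,d\nu_j$ converges absolutely. Moreover,
\[
\sum_{j\ge0}2^{-j}\,\E\Big|\hat H_j-\int f^q\,d\nu_j\Big|\lesssim\sum_{j\ge0}F(t_j).
\]
By (\ref{eq:F}), the terms with $t_j\ge n$ sum to $O(F(n))$. The terms with $t_j<n$ are comparable to a geometric progression. Its ratio differs from $1$ unless $\vartheta+\zeta=\beta$, which happens exactly when $\vartheta+\zeta=\frac12+\sigma$. So the whole sum is $\lesssim F(1)+F(n)$, with an extra factor $\log(en)$ in that one case. Hence $\hat H=\sum_j2^{-j}\hat H_j$ converges almost surely and has the stated risk.
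\end{proof}

\end{document}
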